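# NONEXPANSIVE NORMAL MAPPINGS AND REFLEXIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normal mappings are descent methods which minimize a convex function uniformly on bounded sets. We ask whether they can be chosen nonexpansive. If a real Banach space has codimension at least two in its bidual, then every closed and convex set with nonempty interior carries a nonnegative convex Lipschitz function for which no nonexpansive descent mapping is normal, and no sequence of such mappings is weakly normal. The number two is sharp: under a suitable equivalent norm on the James space, a generic nonexpansive descent mapping is normal for every uniformly continuous convex function on a bounded, closed and convex set. For complex Banach spaces and for Banach lattices, this generic property is equivalent to reflexivity. For Lipschitz constants greater than one, it holds in every Banach space.

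*2020 Mathematics Subject Classification.* 46B10, 46B20, 47H09, 47J25, 54E52, 90C25.

*Key words and phrases.* Baire category, James space, Lyapunov function, nonexpansive mapping, normal mapping, reflexivity.

## 1. Introduction and background

Let $(X,\|\cdot\|)$ be a real Banach space with closed unit ball $B_X$, and let $K$ be a nonempty, closed and convex subset of $X$. Throughout the paper, $f:K\to\mathbb R$ is convex, uniformly continuous and bounded from below, and $\inf f$ is its infimum over $K$. Such a function is bounded on bounded subsets of $K$.

We call $A:K\to K$ a *descent mapping* if
$$f(Ax)\le f(x)\quad\text{for each }x\in K.$$
The descent mappings with bounded range form a complete metric space $\mathfrak A$ under the metric
$$\rho(A,B):=\sup\{\|Ax-Bx\|:x\in K\}.$$
For $L\ge1$, let $\mathfrak A_L$ be the closed and convex subset of $\mathfrak A$ consisting of its $L$-Lipschitz elements. Thus $\mathfrak A_1$ is the space of bounded nonexpansive descent mappings. It contains the identity if $K$ is bounded.

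The following two notions are taken from [7] and [2], respectively.

**Definition 1.1.** A mapping $A:K\to K$ is *normal* if to each $\varepsilon>0$ there corresponds $\delta>0$ such that $f(Ax)<f(x)-\delta$ whenever $f(x)\ge\inf f+\varepsilon$.

**Definition 1.2.** A sequence $\{A_n\}_{n=1}^\infty$ of self-mappings of $K$ is *weakly normal* if to each $\varepsilon>0$ there correspond numbers $\delta_n>0$ with $\limsup_n n\delta_n=\infty$ such that $f(A_kx)<f(x)-\delta_n$ whenever $k\le n$ and $f(x)\ge\inf f+\varepsilon$.

Generic descent mappings were studied by Reich and Zaslavski [17]. Gabour, Reich and Zaslavski [7] proved that, for bounded $K$, a generic descent mapping and a generic continuous descent mapping are normal. Barshad, Reich and Zaslavski [2] extended this to bounded descent mappings of unbounded sets. These theorems hold in all Banach spaces. They rest on the existence of a single continuous mapping $A_*:K\to K$ such that
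$$f(A_*x)\le 2^{-1}\big(f(x)+\inf f\big)\quad\text{for each }x\in K.\tag{1.1}$$
This mapping is obtained from Michael's selection theorem [2, Proposition 3.1], which gives no control of its Lipschitz constant.

Much of the generic theory of iterations concerns nonexpansive mappings [1, 18], and the proximal mappings of convex functions in Hilbert space are nonexpansive descent mappings. We therefore ask whether normality is also generic in $\mathfrak A_1$. If $f$ attains its infimum, then a constant mapping satisfies (1.1) and the answer is positive. Otherwise the situation can be quite different.

**Example 1.3.** Let $X$ be the James space of real null sequences for which the norm
$$\|x\|=\sup\Big\{\Big(\sum_{i=1}^r|x_{n_i}-x_{n_{i-1}}|^2\Big)^{1/2}:1\le n_0<\dots<n_r\Big\}$$
is finite. Let $K=B_X$ and $f(x)=\sum_n2^{-n}(1-x_n)$. The indicator $y_k$ of $\{1,\dots,k\}$ has norm one, and $f(y_k)\to0=\inf f$.

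Let $A\in\mathfrak A_1$ and $x=A0$. All the coordinates of $Ay_k$ tend to $1$, while $\|Ay_k-x\|\le1$. Hence $|x_n-x_m|^2+|1-x_m|^2\le1$ for $n<m$. Letting $m\to\infty$, we obtain $x=0$. Thus every element of $\mathfrak A_1$ fixes the origin, although $f(0)=1$.

Other examples come from fixed point theory. A fixed point of a normal mapping minimizes $f$. Consequently, if $K$ has the fixed point property for nonexpansive mappings and $f$ has no minimizer, then no element of $\mathfrak A_1$ is normal. This applies to Lin's renorming of $\ell_1$ [13] and to the nonreflexive spaces found by Domínguez Benavides, Japón and Lin [3]. It gives nothing for bounded sets in $c_0$, where, by a theorem of Dowling, Lennard and Turett [4], a bounded, closed and convex set with the fixed point property is weakly compact.

We find an obstruction which is present, whatever the norm, as soon as $\dim X^{**}/X\ge2$. We also show that it can disappear in the remaining nonreflexive case. After a simple change of the norm in Example 1.3, inequality (1.1) has a nonexpansive solution for every bounded $K$ and every $f$.

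Our theorems are stated in Section 2, and Section 3 collects the lemmas we need. The obstruction is constructed in Section 4, and the James space is treated in Section 5. The proofs are completed in Section 6.

## 2. Statements of the main results

We regard $X$ as a subspace of $X^{**}$. Dimensions are taken over $\mathbb R$ and may be infinite.

**Theorem 2.1.** *Assume that $\dim X^{**}/X\ge2$, and let $K\subset X$ be a closed and convex set with nonempty interior. There exist a convex, Lipschitz and coercive function $f:X\to[0,\infty)$ with $\inf_Kf=0$, a closed ball $D\subset K$ and a number $c>0$ such that*
$$\sup\{f(Ax):x\in D\}\ge c$$
*for every nonexpansive descent mapping $A:K\to K$, bounded or not. In particular, no nonexpansive descent mapping is normal, and no sequence of such mappings is weakly normal.*

Products of nonexpansive descent mappings are again mappings of this kind. Thus no iterative method composed of such steps minimizes this $f$ uniformly on $D$. The theorem concerns uniform convergence, and does not assert that some individual trajectory fails to be minimizing.

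For a real sequence $x=(x_n)_{n\ge1}$, put $x_0:=0$ and
$$\|x\|_J:=\sup\Big\{\Big(\sum_{i=1}^r|x_{n_i}-x_{n_{i-1}}|^2\Big)^{1/2}:0\le n_0<\dots<n_r\Big\},\qquad |x|_0:=\sum_{n=1}^\infty2^{-n}|x_n|.$$
The null sequences with $\|x\|_J<\infty$ form the James space $J$, which has codimension one in its bidual [8].

**Theorem 2.2.** *Let $X=J$, with the equivalent norm $\|x\|:=\|x\|_J+|x|_0$. For every nonempty, bounded, closed and convex $K\subset X$ and every uniformly continuous convex $f:K\to\mathbb R$, there is a nonexpansive mapping $A_*:K\to K$ satisfying (1.1).*

**Theorem 2.3.** *Consider the following properties of a Banach space $X$.*

(a) *$X$ is reflexive.*

(b) *For all $K$ and $f$ as in Section 1 with $\mathfrak A_1\ne\emptyset$, the normal elements of $\mathfrak A_1$ form a dense $G_\delta$ subset of $\mathfrak A_1$.*

(c) *For $K=B_X$ and every convex Lipschitz $f:K\to\mathbb R$, there is a weakly normal sequence in $\mathfrak A_1$.*

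*Then* (a) $\Rightarrow$ (b) $\Rightarrow$ (c) $\Rightarrow\dim X^{**}/X\le1$. *Hence the three properties are equivalent whenever $\dim X^{**}/X\ne1$. This includes all complex Banach spaces, all Banach lattices and all spaces with an unconditional basis.*

*The space in Theorem 2.2 satisfies* (b) *but not* (a). *Every nonreflexive space has an equivalent norm for which* (c) *fails.*

Our last theorem shows that, on bounded sets, these phenomena disappear once the Lipschitz constant exceeds one.

**Theorem 2.4.** *Let $X$ be any Banach space, let $K$ and $f$ be as in Section 1 with $K$ bounded, and let $L>1$. Then the normal elements of $\mathfrak A_L$ form a dense $G_\delta$ subset of $\mathfrak A_L$.*

## 3. Auxiliary results

We write $d(z,C)$ for the distance in $X^{**}$ from a point $z$ to a set $C$, and $\overline C^{\,*}$ for the weak* closure of $C$. We put
$$g(z):=d(z,X),\quad z\in X^{**},$$
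and fix a free ultrafilter $\mathcal U$ on the positive integers.

The arguments in our first two lemmas come from [2, 7].

**Lemma 3.1.** *If $\mathfrak A_L$ contains a normal mapping $A_*$, then its normal elements form a dense $G_\delta$ set.*

*Proof.* Let $\mathcal D_n$ consist of those $A\in\mathfrak A_L$ for which $f-f\circ A$ has a positive lower bound on $\{f\ge\inf f+1/n\}$. This set is open because $f$ is uniformly continuous. It is dense because, by the convexity of $f$, it contains $(1-t)A+tA_*$ for all $A\in\mathfrak A_L$ and $t\in(0,1)$. The set of normal elements is $\bigcap_n\mathcal D_n$. □

**Lemma 3.2.** *Let $\{A_n\}$ be a weakly normal sequence of descent mappings, let $D\subset K$ be bounded and let $\varepsilon>0$. Then there is $n$ such that $f(A_n\cdots A_1x)<\inf f+\varepsilon$ for all $x\in D$.*

*Proof.* Choose $n$ with $n\delta_n>\sup_Df-\inf f$. If the conclusion failed at $x\in D$, then each of the $n$ steps would lower $f$ by more than $\delta_n$, which is impossible. □

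With a decreasing sequence $\{C_n\}_{n=1}^\infty$ of nonempty, bounded, closed and convex subsets of $X$ we associate the function
$$f(x):=\sum_{n=1}^\infty2^{-n}d(x,C_n),\quad x\in X.\tag{3.1}$$
It is convex, $1$-Lipschitz and coercive, and $0\le f\le2^{-n}\operatorname{diam}C_1$ on $C_n$.

**Lemma 3.3.** *Let $\{y_k\}\subset B_X\subset K$ and $C_n=\overline{\operatorname{conv}}\{y_k:k\ge n\}$, and define $f$ by (3.1). Assume that $\lim_nd(x,C_n)\ge3/2$ for each $x\in\operatorname{conv}\{y_k:k\ge1\}$. Then $f(A0)\ge1/4$ for each nonexpansive descent mapping $A:K\to K$.*

*Proof.* The function $r:=\lim_nd(\cdot,C_n)$ is $1$-Lipschitz, and $r\ge3/2$ on $C_1$. Since $f(Ay_k)\le f(y_k)\to0$, we have $\lim_kd(Ay_k,C_n)=0$ for each $n$. As $\|Ay_k-A0\|\le1$, it follows that $r(A0)\le1$. Hence $d(A0,C_1)\ge1/2$. □

This lemma will take care of spaces containing $\ell_1$. The next three lemmas serve the other spaces.

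**Lemma 3.4.** *Assume that $\dim X^{**}/X\ge2$ and that $X$ contains no isomorphic copy of $\ell_1$. There exist a closed subspace $Z\supset X$ of $X^{**}$ with $\dim Z/X=2$, and uniformly bounded linear operators $T_n:Z\to X$, equal to the identity on $X$, such that $T_nz\to z$ in the weak\* topology for each $z\in Z$.*

*Proof.* For a closed subspace $Y\subset X$, identify $Y^{**}$ with $\overline Y^{\,*}$. Then $Y^{**}\cap X=Y$, and $X/Y$ is reflexive exactly when $X^{**}=X+Y^{**}$.

We first find a separable $Y$ with $\dim Y^{**}/Y\ge2$. Take a separable nonreflexive closed subspace $Y_1$ of $X$. If $X/Y_1$ is reflexive, then $Y=Y_1$ will do. Otherwise there is a separable closed subspace $Y\supset Y_1$ with $Y/Y_1$ nonreflexive, and then $Y\subsetneq Y+Y_1^{**}\subsetneq Y^{**}$.

By the Odell–Rosenthal theorem [16], if a separable space $Y$ does not contain $\ell_1$, then each element of $Y^{**}$ is the weak* limit of a sequence in $Y$. Take two elements of $Y^{**}$ which are linearly independent modulo $Y$. Let $Z$ be spanned by them and $X$, and use their approximating sequences to define $T_n$. □

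For a convex Lipschitz function $\gamma:X\to\mathbb R$ and $z\in X^{**}$, set
$$\bar\gamma(z):=\inf\big\{t:z\in\overline{\{\gamma\le t\}}^{\,*}\big\}.$$
This number is finite, by Goldstine's theorem and because $\gamma$ has a continuous affine minorant. Clearly,
$$\liminf_n\gamma(x_n)\ge\bar\gamma(z)\quad\text{if }x_n\in X\text{ and }x_n\xrightarrow{w^*}z.\tag{3.2}$$
If $C\subset X$ is nonempty and convex, then $\overline C^{\,*}+tB_{X^{**}}\subset\overline{C+tB_X}^{\,*}$ for $t\ge0$. Therefore
$$\bar\gamma(z)\le d(z,\overline C^{\,*})\quad\text{for }\gamma=d(\cdot,C).\tag{3.3}$$
In particular, $\bar\gamma(z)\le\|z\|$ when $\gamma$ is the norm.

The following lemma is a standard argument of local reflexivity type.

**Lemma 3.5.** *Let $Z$ and $T_n$ be as in Lemma 3.4. Given convex Lipschitz functions $\gamma_j$ on $X$ and points $z_j\in Z$, $j=1,2,\dots$, there are $S_n\in\operatorname{conv}\{T_k:k\ge n\}$ such that $\lim_n\gamma_j(S_nz_j)=\bar\gamma_j(z_j)$ for each $j$.*

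*Proof.* Fix $n$. The origin belongs to the weak closure of the convex set
$$\big\{(Sz_j-x_j)_{j\le n}:S\in\operatorname{conv}\{T_k:k\ge n\},\ x_j\in X,\ \gamma_j(x_j)\le\bar\gamma_j(z_j)+1/n\big\}\subset X^n.$$
Hence it belongs to the norm closure of this set. So we can choose $S_n$ with $\gamma_j(S_nz_j)\le\bar\gamma_j(z_j)+2/n$ for $j\le n$. Now apply (3.2). □

The next lemma says that a certain convex hull cannot match the distances from one point to finitely many others. It is essential that $N$ and $\delta$ do not depend on $m$.

**Lemma 3.6.** *Let $\{y_k\}\subset X$ converge in the weak\* topology to $v\in X^{**}\setminus X$. There exist a positive integer $N$ and $\delta>0$ with the following property. For each $m$, there are $x_0,\dots,x_N\in\operatorname{conv}\{y_k:k\ge m\}$ and $l\ge m$ such that*
$$\max_{1\le i\le N}\big(\|y-x_i\|-\|x_0-x_i\|\big)>\delta\tag{3.4}$$
*for each $y$ in the weak\* closed convex hull of $\{x_1,\dots,x_N\}\cup\{y_k:k\ge l\}$.*

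*Proof.* Let $n=2r\ge4$. For $c\in\mathbb R^n$, define
$$\nu(c):=\lim_{k_1,\mathcal U}\cdots\lim_{k_n,\mathcal U}\Big\|\sum_{j=1}^nc_j(y_{k_j}-v)\Big\|.$$
By the weak* lower semicontinuity of the norm, replacing any number of final coordinates of $c$ by zeros does not increase $\nu(c)$. Hence
$$\nu(c)\ge g(v)\max_{j\le n}|c_1+\dots+c_j|,\tag{3.5}$$
and $\nu$ is a norm. Any two distinct standard unit vectors are at the same $\nu$-distance
$$\Delta:=\lim_{k,\mathcal U}\lim_{k',\mathcal U}\|y_k-y_{k'}\|.$$

Suppose that $\nu$ is Euclidean on the hyperplane $\{\sum c_j=0\}$. Then the standard unit vectors form a regular simplex. The averages of the first $r$ and of the last $r$ of them are at distance $\Delta/\sqrt r$, and by (3.5) this distance is at least $g(v)$. We fix $r$ so large that this is impossible. The parallelogram law then fails on some three-dimensional subspace $F$ of the hyperplane.

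Kakutani's theorem [11] states that a three-dimensional normed space is Euclidean if each of its two-dimensional subspaces is the range of a linear projection of norm one. Choose a two-dimensional subspace $H\subset F$ admitting no such projection from $F$, and fix $u\in F\setminus H$. No $y\in H$ satisfies $\nu(y-b)\le\nu(u-b)$ for all $b\in H$, since otherwise $b+tu\mapsto b+ty$ would be such a projection. By compactness, there are $b_1,\dots,b_N\in H$ for which the convex set
$$Q:=\{y\in\mathbb R^n:\nu(y-b_i)\le\nu(u-b_i),\ i=1,\dots,N\}$$
misses $H$.

Let $o=(1/n,\dots,1/n)$. By convexity, $Q$ cannot meet both $H+[0,\infty)o$ and $H-[0,\infty)o$. Multiply $u,b_1,\dots,b_N$ by a common small nonzero number of suitable sign. We may then assume that $Q$ misses $H-[0,\infty)o$, and that $c^0:=o+u$ and $c^i:=o+b_i$ are probability vectors.

If $c\in\operatorname{conv}\{0,c^1,\dots,c^N\}$, then $c-o\in H-[0,\infty)o$. By compactness, there is $\delta>0$ such that, for all these $c$,
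$$\max_{1\le i\le N}\big(\nu(c-c^i)-\nu(c^0-c^i)\big)\ge3\delta.$$

Now let $m$ be given. The functions of $c$ occurring in the definition of $\nu$ have a common Lipschitz constant, so each of the successive limits is uniform on bounded sets. We can therefore choose $k_1,\dots,k_n\ge m$, one after the other, so that
$$\Big|\ \Big\|\sum_jc_j(y_{k_j}-v)\Big\|-\nu(c)\Big|<\delta\quad\text{whenever }\sum_j|c_j|\le2.$$
Set $x_i:=\sum_jc^i_jy_{k_j}$. Then (3.4) holds on $\operatorname{conv}\{v,x_1,\dots,x_N\}$.

As $l\to\infty$, the weak* compact hulls in the statement decrease to this last set, as one sees by taking suprema of functionals in $X^*$. The set where (3.4) fails is weak* closed, so it misses one of these hulls. □

## 4. A convex function with no nonexpansive normal descent mapping

This section is devoted to the following result.

**Theorem 4.1.** *Assume that $\dim X^{**}/X\ge2$ and that $X$ contains no isomorphic copy of $\ell_1$. There exist $R,c>0$ and a function $f$ of the form (3.1), with $C_1\subset RB_X$, such that*
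$$\sup\{f(Ax):\|x\|\le R\}\ge c$$
*for each closed and convex $K\supset RB_X$ and each nonexpansive descent mapping $A:K\to K$.*

The minimizing sequences of $f$ will cluster in a weak* compact convex set $W\subset X^{**}\setminus X$. We let a nonexpansive descent mapping act on points of the bidual through weak* limits, a device which goes back to Lindenstrauss [14]. This action cannot increase $g$. We arrange that $g$ does not attain its infimum on $W$, and this yields a second function $h$ which cannot increase. Together, $g$ and $h$ hold finitely many points of $W$ almost fixed. By Lemma 3.6, these points keep a further point away from $W$.

We begin with the construction. Take $Z$ and $T_n$ from Lemma 3.4. The unit sphere of the plane $Z/X$ has a smooth point. Choose a representative $q$ of this point with $\|q\|\le2$, and a representative $e$ of the tangent direction with $g(e)=12$. Thus $g(q)=1$, and the convex function
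$$\eta(s):=g(q+se)-1$$
is nonnegative, is nondecreasing on $[0,\infty)$ and satisfies $\eta(s)=o(s)$ as $s\to0$.

Set $v:=q+e$ and $z_\infty:=q+v$, and note that $g(v)\ge11$. For $a,s\in[0,1]$ and $x\in X$, define
$$w(a,s,x):=(1+a)q+se+(1-s)x.$$
Then
$$1+a\le g(w(a,s,x))\le1+a+\eta(s).\tag{4.1}$$

Next, define
$$P_j:=\{p\in X:\|p-q\|\le1+1/j\},\qquad P:=\bigcap_{j=1}^\infty\overline{P_j}^{\,*},\qquad h(z):=d(z,v+P).$$
The set $P$ is nonempty, convex and contained in $q+B_{X^{**}}$. So $h$ is convex and $1$-Lipschitz, and $h(z)$ differs from $\|z-z_\infty\|$ by at most $1$. Since
$$w(a,s,x)-z_\infty=(a-s)q+(1-s)(x-v),$$
we have
$$h(w(a,1,x))\le3,\qquad h(w(a,1/2,x))\ge\frac{g(v)-1}{2}-1\ge4.$$
Convexity in $s$ now gives
$$h(w(a,s,x))\ge h(w(a,s',x))+2(s'-s),\quad 0\le s\le s'\le1/2.\tag{4.2}$$

Apply Lemma 3.5 to the point $v$ and the functions $\gamma_{a,s}:=h(w(a,s,\cdot))$ with rational $a,s\in[0,1]$. The resulting operators still have the properties in Lemma 3.4, and we denote them again by $T_n$. Put
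$$y_k:=T_kv,\qquad Y_m:=\overline{\operatorname{conv}}\{y_k:k\ge m\},\qquad M:=4+\|e\|+\sup_k\|y_k\|.$$
By convexity and (3.2), for rational $a,s$ both the supremum and the infimum of $\gamma_{a,s}$ over $Y_m$ tend to $\bar\gamma_{a,s}(v)$. Moreover, $\gamma_{a,s}(x)$ is Lipschitz in $(a,s)$, uniformly for $x\in Y_1$. Consequently,
$$\omega_m:=\sup\{|\gamma_{a,s}(x)-\gamma_{a,s}(x')|:a,s\in[0,1],\ x,x'\in Y_m\}\to0.\tag{4.3}$$

Let $N$ and $\delta$ be given by Lemma 3.6. Choose first $\tau\in(0,1/2]$ and then $m$ so that
$$\max\Big\{M\tau,\ \frac2m,\ \frac{8MN^2(2\eta(\tau)+\omega_m)}{\tau}\Big\}\le\frac\delta6.\tag{4.4}$$
For this $m$, take $x_0,\dots,x_N$ and $l$ from Lemma 3.6. Define
$$s_i:=\frac{\tau i}N,\qquad a_i:=\frac{\tau i^2}{4N^2},\qquad w_i:=w(a_i,s_i,x_i),\quad i=1,\dots,N,$$
$$z_k:=w(1/k,0,y_k),\quad k\ge l.$$
By (4.4),
$$\|w_i-q-x_i\|\le\delta/6,\qquad\|z_k-q-y_k\|\le2/k\le\delta/6.\tag{4.5}$$

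We call the points $w_i$, $z_k$ and $z_\infty$ *vertices*. Their *parameters* are $(a_i,s_i)$, $(1/k,0)$ and $(1,1)$, respectively. Since $z_k\to z_\infty$ in the weak* topology, the vertices form a countable weak* compact set. Its weak* closed convex hull $W$ therefore consists of all the countable convex combinations of the vertices. Each such combination equals $w(a,s,x)$ for some $x\in Y_m$, where $(a,s)$ is the corresponding combination of the parameters. In particular, $W\subset Z\cap MB_{X^{**}}$.

**Lemma 4.2.** *Let $1\le i\le N$ and $z\in W$. If $g(z)\le g(w_i)$ and $h(z)\le h(w_i)$, then $\|z-w_i\|\le\delta/6$.*

*Proof.* Represent $z$ as a countable convex combination of the vertices. Let $\mu$ be the weight of $w_i$, and write $z=w(a,s,x)$ as above. By (4.1), $a-a_i\le\eta(\tau)$. If $s<s_i$, then (4.2), (4.3) and $\|q\|\le2$ give
$$h(w_i)+\omega_m\ge h(w(a,s,x_i))\ge h(w_i)-2|a-a_i|+2(s_i-s).$$
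So in all cases $s_i-s\le|a-a_i|+\omega_m$. It follows that
$$\Lambda(a,s):=a-a_i+\frac{i}{2N}(s_i-s)\le a-a_i+|a-a_i|+\omega_m\le2\eta(\tau)+\omega_m.$$

At the parameters of $w_j$, $z_k$ and $z_\infty$, the affine function $\Lambda$ takes the values
$$\frac{\tau(j-i)^2}{4N^2},\qquad\frac1k+\frac{\tau i^2}{4N^2},\qquad1-\frac i{2N}+\frac{\tau i^2}{4N^2},$$
respectively. Thus it vanishes for $w_i$ and is at least $\tau/(4N^2)$ for every other vertex. Hence
$$1-\mu\le4N^2(2\eta(\tau)+\omega_m)/\tau.$$
Since $\|z-w_i\|\le2M(1-\mu)$, the assertion follows from (4.4). □

Now set
$$C_n:=\overline{\operatorname{conv}}\bigcup_{k\ge n}T_k(W),$$
and define $f$ by (3.1). For $\phi\in X^*$, the functionals $z\mapsto\langle T_kz-z,\phi\rangle$ vanish on $X$ and tend to zero pointwise on $Z$. Since $Z/X$ is finite-dimensional, they tend to zero uniformly on $W$. By the separation theorem, $\bigcap_n\overline{C_n}^{\,*}=W$. Consequently, the function
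$$\hat f(z):=\sum_{n=1}^\infty2^{-n}d(z,\overline{C_n}^{\,*}),\quad z\in X^{**},$$
vanishes exactly on $W$. It is weak* lower semicontinuous, and $\hat f\le f$ on $X$.

Fix $R\ge2M$ such that $RB_X$ contains $C_1$ and all the points $T_k(q+x_0)$.

*Proof of Theorem 4.1.* Let $K\supset RB_X$, and let $A:K\to K$ be a nonexpansive descent mapping. All limits of vectors along $\mathcal U$ below are weak* limits of bounded sequences.

*Step 1.* Let $z\in W$ and $S_n\in\operatorname{conv}\{T_k:k\ge n\}$. Then $S_nz\in C_n$, so $f(AS_nz)\to0$. Hence
$$\lim_{\mathcal U}AS_nz\in W.\tag{4.6}$$
Given $x\in K$, Lemma 3.5 allows us to choose the $S_n$ so that $\limsup_n\|S_nz-x\|\le\|z-x\|$. The point in (4.6) is then within $\|z-x\|$ of $Ax$. Therefore
$$d(Ax,W)\le d(x,W)\quad\text{for each }x\in K.\tag{4.7}$$

*Step 2.* Choose a countable set $X_0\subset2MB_X$ with $d(w_i,X_0)=g(w_i)$ for $i=1,\dots,N$. By Lemma 3.5 and (3.3), we can fix $S_n\in\operatorname{conv}\{T_k:k\ge n\}$ such that, for all these $i$, all $x\in X_0$ and all $j\ge1$,
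$$\limsup_n\|S_nw_i-x\|\le\|w_i-x\|,\tag{4.8}$$
$$\limsup_nd(S_n(w_i-v),P_j)\le h(w_i),\tag{4.9}$$
$$\limsup_n\|S_n(q+x_0-w_i)\|\le\|q+x_0-w_i\|.\tag{4.10}$$
Put $w_i':=\lim_{\mathcal U}AS_nw_i$. By (4.6), $w_i'\in W$. By (4.8), $\|w_i'-Ax\|\le\|w_i-x\|$ for $x\in X_0$. Hence
$$g(w_i')\le g(w_i).$$

*Step 3.* We show that $h(w_i')\le h(w_i)$. Fix $i$. By (4.9) and a diagonal choice, there are $p_n\in P_1$ with $\|p_n-q\|\to1$ such that the points $u_n:=S_nv+p_n$ satisfy
$$\limsup_n\|S_nw_i-u_n\|\le h(w_i).\tag{4.11}$$
We have $\|u_n\|\le M$, so $u_n\in K$.

For $n\ge l$, (4.5) shows that $q+S_nv$ is within $2/n$ of $W$. Thus $\limsup_nd(u_n,W)\le1$. By (4.7), there are $\zeta_n\in W$ with
$$\limsup_n\|Au_n-\zeta_n\|\le1.\tag{4.12}$$
Represent $\zeta_n$ as a countable convex combination of the vertices, and write accordingly $\zeta_n=w(\alpha_n,\sigma_n,\xi_n)$ with $\xi_n\in Y_m$.

Since $Au_n\in X$, (4.1) and (4.12) imply that $\alpha_n\to0$. The first parameter of every vertex is positive, so the weight of each fixed vertex in $\zeta_n$ tends to zero. It follows that $\zeta_n\to z_\infty$ in the weak* topology. It also follows that $\sigma_n\to0$, because only finitely many vertices have a nonzero second parameter. Hence $\|\zeta_n-q-\xi_n\|\to0$, and so
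$$\xi_n\xrightarrow{w^*}v,\qquad\limsup_n\|Au_n-\xi_n-q\|\le1.$$
For each $j$, we thus have $Au_n-\xi_n\in P_j$ for all large $n$. Therefore $\lim_{\mathcal U}Au_n\in v+P$. Using (4.11), we conclude that
$$h(w_i')\le\Big\|\lim_{\mathcal U}(AS_nw_i-Au_n)\Big\|\le h(w_i).$$

*Step 4.* Lemma 4.2 now gives $\|w_i'-w_i\|\le\delta/6$ for each $i$. Put $\xi:=\lim_{\mathcal U}AS_n(q+x_0)$. By (4.5) and (4.10),
$$\|\xi-q-x_i\|\le\|\xi-w_i'\|+\frac\delta3\le\|q+x_0-w_i\|+\frac\delta3\le\|x_0-x_i\|+\frac\delta2.$$
So $\xi$ belongs to the nonempty weak* compact set
$$\Sigma:=\{z\in X^{**}:\|z-q-x_i\|\le\|x_0-x_i\|+\delta/2,\ i=1,\dots,N\},$$
which does not depend on $K$ or $A$.

On the other hand, by (4.5), each point of $W$ is within $\delta/6$ of a point $q+y$, where $y$ lies in the hull described in Lemma 3.6. It follows from (3.4) that $\Sigma\cap W=\emptyset$. Hence $c:=\min_\Sigma\hat f$ is positive, and
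$$\sup_{\|x\|\le R}f(Ax)\ge\lim_{\mathcal U}f(AS_n(q+x_0))\ge\hat f(\xi)\ge c.\qquad\square$$

## 5. Nonexpansive normal mappings in the James space

In this section $J$ carries the norm $\|x\|=\|x\|_J+|x|_0$.

**Theorem 5.1.** *For any nonempty, bounded, closed and convex sets $C_0\supset C_1\supset\cdots$ in $J$, there is a nonexpansive mapping $A:C_0\to C_0$ such that $A(C_n)\subset C_{n+1}$ for all $n\ge0$.*

If the sets have a common point, then a constant mapping will do. We assume from now on that $\bigcap_nC_n=\emptyset$.

Let $V$ be the Banach space of all sequences $w$ with $\|w\|_J<\infty$. Each $w\in V$ has a limit $\psi(w):=\lim_nw_n$, and $J=\ker\psi$. We have $|w|_0\le\|w\|_J$. On closed balls of $V$, the norm $|\cdot|_0$ induces coordinatewise convergence, and these balls are $|\cdot|_0$-compact. The unit vector basis of $J$ is shrinking [15, Vol. I, Example 1.d.2], so a bounded, coordinatewise null sequence in $J$ is weakly null. We denote by $\mathbf 1_n$ the indicator of $\{n,n+1,\dots\}$. Thus
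$$\|\mathbf 1_n\|_J=\psi(\mathbf 1_n)=1,\qquad|\mathbf 1_n|_0=2^{1-n}.$$

We shall start with a constant mapping into $V$ and gradually lower the value of $\psi$ to zero, following a running minimum. The next lemma controls the main part of the resulting mapping, and the term $|\cdot|_0$ in the norm absorbs the errors. The lemma is a form of the $p$-variation estimate for running extrema of Falkowski and Słomiński [5].

**Lemma 5.2.** *Equip $\mathbb R^k$ with the norm $\|(\xi_1,\dots,\xi_k,0,0,\dots)\|_J$. For each $t\ge0$, the mapping*
$$\xi\mapsto\big((\min\{t,\xi_1,\dots,\xi_j\})^+\big)_{j=1}^k$$
*is nonexpansive.*

*Proof.* The hyperplanes $\xi_i=\xi_j$ ($i\ne j$), $\xi_i=0$ and $\xi_i=t$ divide $\mathbb R^k$ into finitely many convex cells. The mapping is continuous, and it is affine on each cell. Its linear part sends $\eta$ to a vector made of three possibly empty strings: zeros, then coordinates of $\eta$ with nondecreasing indices, then zeros. Such a linear mapping has norm at most one. Now divide any segment into finitely many pieces, each lying in the closure of a cell. □

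Until the end of the proof of Lemma 5.3, closures, neighborhoods and Lipschitz conditions refer to $|\cdot|_0$.

Let $E_n$ be the closure of $C_n$ in $V$. It is compact and convex. Since $C_n$ is weakly closed, $E_n\cap J=C_n$. The nonempty convex set $E_\omega:=\bigcap_nE_n$ misses $J$. Replacing all the $C_n$ by $-C_n$ if necessary, we may assume that
$$\psi>0\quad\text{on }E_\omega.$$

We continue this chain by a transfinite derivation, of the kind used to rank functions of the first Baire class [12]. Let $\beta\ge\omega$. Suppose that there is a number $c_\beta$ for which the closure of $E_\beta\cap\{\psi\le c_\beta\}$ is nonempty and different from $E_\beta$. Then choose such a number, and let $E_{\beta+1}$ be this closure. At limit ordinals take intersections. All the sets obtained are nonempty, compact and convex. The process stops at some ordinal $\Omega\ge\omega$, and we put $E_{\Omega+1}:=E_\Omega$.

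For $w\in E_0$, let $\beta(w)$ be the largest $\beta\le\Omega$ with $w\in E_\beta$, and set
$$G(w):=E_{\beta(w)+1}.$$
These sets have the following properties.

(G1) $G(w')\supset G(w)$ for all $w'$ in a neighborhood of $w$ in $E_0$.

(G2) If $w\notin E_\omega$, then $G(w)\cap\{\psi\le0\}$ is dense in $G(w)$.

(G3) If $w\in E_\omega$, then $G(w)\subset E_\omega$, and $G(w)\cap\{\psi\le\psi(w)\}$ is dense in $G(w)$.

For (G1), use the neighborhood $E_0\setminus E_{\beta(w)+1}$ if $\beta(w)<\Omega$, and $E_0$ otherwise. Property (G2) holds because $C_{n+1}$ is dense in $E_{n+1}$. In (G3), if $\beta=\beta(w)<\Omega$, then $\psi(w)>c_\beta$, and density follows from the definition of $E_{\beta+1}$. If $\beta(w)=\Omega$, density holds because the process has stopped.

Call a mapping $u:E_0\to V$ *admissible* if it can be written as a finite sum
$$u(w)=\sum_i\theta_i(w)a_i$$
with the following properties. The $\theta_i$ are nonnegative Lipschitz functions with sum one. The points $a_i\in V$ satisfy $\psi(a_i)\ge0$, and $a_i\in G(w)$ for each $w$ in the closed support of $\theta_i$. In particular, $u(w)\in G(w)$ for each $w$.

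**Lemma 5.3.** *Let $u$ be admissible, let $p=\psi\circ u$, let $\varepsilon>0$ and let $m$ be a positive integer. There exist an admissible $u'$, a convex combination $\phi$ of the coordinate functionals with indices greater than $m$, and $h\in\operatorname{conv}\{\mathbf 1_n:n>m\}$ such that*
$$p':=\psi\circ u'=\min\{p,(\phi+\varepsilon)^+\},$$
*and such that the mappings $F:=(p'-p)h$ and $e:=u'-u-F$ satisfy, for all $w,w'\in E_0$,*
$$\|e(w)\|_J\le\varepsilon,\qquad\|e(w)-e(w')\|_J\le\varepsilon|w-w'|_0,\qquad|F(w)-F(w')|_0\le\varepsilon|w-w'|_0.\tag{5.1}$$

*Proof.* Let $I(w)$ be the set of indices $i$ such that $w$ lies in the closed support of $\theta_i$. Then $I(w')\subset I(w)$ for $w'$ near $w$.

*Step 1: the choice of $\phi$.* For $w\in E_\omega$, let $\lambda(w)$ be the infimum of the numbers $c$ such that
$$a_i\in\overline{G(w)\cap\{\psi\le c\}}\quad\text{for all }i\in I(w).\tag{5.2}$$
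By (G3), $0\le\lambda\le\psi$. By (G1), $\lambda(w')\le\lambda(w)$ for $w'\in E_\omega$ near $w$. Thus $\lambda$ is bounded and upper semicontinuous. For each Borel probability measure $\mu$ on $E_\omega$, dominated convergence gives
$$\lim_n\int(w_n-\lambda(w))\,d\mu(w)=\int(\psi-\lambda)\,d\mu\ge0.$$

Let $\phi$ range over the convex combinations allowed in the statement. The expression $\int(\phi-\lambda)\,d\mu$ is affine in $\phi$. As a function of $\mu$, it is affine and lower semicontinuous on the compact convex set of probability measures. The minimax theorem [6] therefore gives
$$\sup_\phi\min_\mu\int(\phi-\lambda)\,d\mu=\min_\mu\sup_\phi\int(\phi-\lambda)\,d\mu\ge0.$$
So we can fix $\phi$ with $\phi+\varepsilon>\lambda$ on $E_\omega$.

*Step 2: the new weights.* For $w\in E_\omega$, choose $c(w)$ strictly between $\lambda(w)$ and $\phi(w)+\varepsilon$. For $w\in E_0\setminus E_\omega$, put $c(w):=0$. In both cases $c(w)\ge0$ and (5.2) holds with $c=c(w)$; in the second case this follows from (G2). Each $w$ has an open neighborhood $U(w)$ such that
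$$c(w)\le(\phi(w')+\varepsilon)^+,\qquad G(w')\supset G(w),\qquad I(w')\subset I(w)\tag{5.3}$$
for all $w'\in U(w)$. Choose a finite subcover $\{U(w^l)\}$ of $E_0$ and a Lipschitz partition of unity $\{\chi_l\}$ with closed supports contained in the corresponding sets.

For each pair $\pi=(i,l)$ with $i\in I(w^l)$, put
$$t_\pi:=\theta_i\chi_l,\quad a_\pi:=a_i,\quad c_\pi:=c(w^l),\quad G_\pi:=G(w^l),\quad d_\pi:=(\psi(a_\pi)-c_\pi)^+.$$
For the remaining pairs, $\theta_i\chi_l=0$. Thus $\sum t_\pi=1$ and $u=\sum t_\pi a_\pi$. By (5.3), the Lipschitz functions
$$Q:=\big(p-(\phi+\varepsilon)^+\big)^+,\qquad D:=\sum_\pi d_\pi t_\pi$$
satisfy $0\le Q\le D$.

If $d_\pi=0$, put $r_\pi:=0$. If $d_\pi>0$, put $r_\pi:=t_\pi Q/D$, with the value zero where $D=0$. Then
$$0\le r_\pi\le t_\pi,\qquad\sum_\pi d_\pi r_\pi=Q.\tag{5.4}$$
The function $(\alpha,\beta,\gamma)\mapsto\alpha\beta/\gamma$, extended by zero at the origin, is Lipschitz on the convex cone $\{0\le\alpha\le\gamma,\ 0\le\beta\le\gamma\}$. Indeed, its partial derivatives there are bounded in absolute value by one. Applying it to $(d_\pi t_\pi,Q,D)$, we see that each $r_\pi$ is Lipschitz.

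*Step 3: the new points.* Let $d_\pi>0$. By (5.2), $a_\pi$ is the coordinatewise limit of points of $G_\pi$ at which $\psi\le c_\pi<\psi(a_\pi)$. Moving these points toward $a_\pi$ along segments, we obtain $b_{\pi,n}\in G_\pi$ with $\psi(b_{\pi,n})=c_\pi$ and $b_{\pi,n}\to a_\pi$ coordinatewise. The vectors
$$b_{\pi,n}-a_\pi+d_\pi\mathbf 1_n$$
belong to $J$, are bounded and tend to zero coordinatewise. Hence they tend to zero weakly.

Apply Mazur's theorem in a finite power of $J$, so that the same convex coefficients serve all these $\pi$. For any $\kappa>0$ and $m'\ge m$, we obtain $h\in\operatorname{conv}\{\mathbf 1_n:n>m'\}$ and $b_\pi\in G_\pi$ such that
$$\psi(b_\pi)=c_\pi,\qquad\|b_\pi-a_\pi+d_\pi h\|_J\le\kappa.$$
Define
$$u':=\sum_\pi(t_\pi-r_\pi)a_\pi+\sum_{d_\pi>0}r_\pi b_\pi.$$
By (5.3) and (5.4), $u'$ is admissible and $\psi\circ u'=p-Q=\min\{p,(\phi+\varepsilon)^+\}$. Moreover,
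$$F=-Qh,\qquad e=\sum_{d_\pi>0}r_\pi\,(b_\pi-a_\pi+d_\pi h).$$
The Lipschitz functions $Q$ and $r_\pi$ do not depend on $\kappa$ or $m'$, and $|h|_0\le2^{-m'}$. So (5.1) holds if $\kappa$ is small and $m'$ is large. □

*Proof of Theorem 5.1.* Fix $a\in E_\Omega$. The constant mapping $u_0:=a$ is admissible. Apply Lemma 5.3 repeatedly, with $\varepsilon_j=4^{-j}$, $j\ge1$, taking $m$ at each step larger than all the indices used before. This yields $u_j,p_j,\phi_j,h_j,F_j$ and $e_j$ with $p_0=\psi(a)$ and
$$p_j=\big(\min\{p_0,\phi_1+\varepsilon_1,\dots,\phi_j+\varepsilon_j\}\big)^+,\qquad u_k=a+\sum_{j=1}^k(p_j-p_{j-1})h_j+\sum_{j=1}^ke_j.\tag{5.5}$$

Let $x\in C_0$. Since $x$ is a null sequence, $\phi_j(x)\to0$, and so $p_j(x)$ decreases to zero. Both series in (5.5) therefore converge absolutely in $V$ at $x$, and we may define
$$Ax:=\lim_ku_k(x).$$
We have $\psi(Ax)=0$ and $Ax\in G(x)$. If $x\in C_n$, then $G(x)\subset E_{n+1}$. Hence $Ax\in E_{n+1}\cap J=C_{n+1}$.

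It remains to show that $A$ is nonexpansive. Let $x,x'\in C_0$, and put $y:=x-x'$ and $\delta_j:=p_j(x)-p_j(x')$, so that $\delta_0=0$. The vector $(\phi_1(y),\dots,\phi_k(y))$ is a convex combination of vectors $(y_{n_1},\dots,y_{n_k})$ with $n_1<\dots<n_k$. Because $y$ is a null sequence, each of these has norm at most $\|y\|_J$ in the space of Lemma 5.2. By that lemma, so does $(\delta_1,\dots,\delta_k)$.

Similarly, $\sum_{j\le k}(\delta_j-\delta_{j-1})h_j$ is a convex combination of sequences $\sum_{j\le k}(\delta_j-\delta_{j-1})\mathbf 1_{n_j}$ with $n_1<\dots<n_k$. Starting from its zeroth coordinate, each such sequence runs through the values $0,\delta_1,\dots,\delta_k$ in this order. Thus
$$\Big\|\sum_{j\le k}\big(F_j(x)-F_j(x')\big)\Big\|_J\le\|y\|_J.$$
Using (5.1) and $\sum_j\varepsilon_j=1/3$, we obtain
$$\|Ax-Ax'\|_J\le\|y\|_J+\tfrac13|y|_0,\qquad|Ax-Ax'|_0\le\tfrac23|y|_0.$$
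Adding these inequalities gives $\|Ax-Ax'\|\le\|x-x'\|$. □

**Remark 5.4.** By Šmulian's theorem, a bounded, closed and convex set which is not weakly compact contains a decreasing sequence of nonempty, closed and convex sets with empty intersection. In the space of Theorem 5.1, every such set therefore has a nonexpansive self-mapping without fixed points. The same is true of $c_0$ by [4]. Nevertheless, Theorem 2.1 shows that the analogue of Theorem 2.2 fails in $c_0$ under every equivalent norm.

## 6. Proofs of the main results

*Proof of Theorem 2.1.* Conjugation by a translation or a dilation preserves nonexpansiveness. So it suffices to obtain the conclusion of Theorem 4.1, and then to transport $f$ by such a change of variables taking $RB_X$ onto a ball $D\subset K$.

If $X$ does not contain $\ell_1$, then Theorem 4.1 applies. If it does, then James's distortion theorem [9] provides $\{y_k\}\subset B_X$ with
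$$\Big\|\sum_kc_ky_k\Big\|\ge\frac34\sum_k|c_k|$$
for all finitely supported $(c_k)$. Lemma 3.3 then gives the required conclusion with $R=1$ and $c=1/4$.

By Lemma 3.2 with $\varepsilon=c/2$, no sequence of nonexpansive descent mappings is weakly normal. A normal mapping would give a constant weakly normal sequence, so no nonexpansive descent mapping is normal. □

*Proof of Theorem 2.2.* Fix $\Delta>\sup_Kf-\inf f$, and apply Theorem 5.1 to the sets
$$C_n:=\{x\in K:f(x)\le\inf f+2^{-n}\Delta\},\quad n\ge0.$$
Put $A_*:=A^2$. If $x\in C_n\setminus C_{n+1}$, then
$$f(A_*x)-\inf f\le2^{-n-2}\Delta<2^{-1}(f(x)-\inf f).$$
If $x$ belongs to all the $C_n$, then so does $A_*x$. Thus (1.1) holds. □

*Proof of Theorem 2.3.* Let $B\in\mathfrak A_1$ and $K_0:=\overline{\operatorname{conv}}\,B(K)$. This set is bounded, and $\inf_{K_0}f=\inf f$. If $X$ is reflexive, then $f$ attains its infimum on $K_0$, and the corresponding constant mapping is normal. If $X$ is the space in Theorem 2.2, apply that theorem on $K_0$. Then $A_*B\in\mathfrak A_1$ satisfies (1.1) on $K$, so it is normal. In both cases (b) follows from Lemma 3.1.

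The implication (b) $\Rightarrow$ (c) is clear, and (c) implies $\dim X^{**}/X\le1$ by Theorem 2.1.

For a complex Banach space, the real dimension of $X^{**}/X$ is even or infinite. A nonreflexive Banach lattice, or a nonreflexive space with an unconditional basis, contains $c_0$ or $\ell_1$ [15]. For such a space this dimension is infinite.

Finally, let $X$ be any nonreflexive space. By [10], there are $\{y_k\}\subset B_X$ and a bounded sequence $\{\phi_n\}\subset X^*$ such that $\phi_n(y_k)=1$ for $n\le k$ and $\phi_n(y_k)=0$ for $n>k$. Consider the equivalent norm
$$\|x\|':=\max\Big\{\|x\|,\ \sup_n|2\phi_n(x)-\phi_1(x)|\Big\}.$$
We have $\|y_k\|'=1$. The functional $2\phi_n-\phi_1$ equals $-1$ on $\operatorname{conv}\{y_k:k<n\}$ and $1$ on $\overline{\operatorname{conv}}\{y_k:k\ge n\}$, so these sets are at distance at least $2$ in the new norm. By Lemmas 3.3 and 3.2, (c) fails for this norm. □

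*Proof of Theorem 2.4.* We may assume that $\Delta:=\operatorname{diam}K>0$. Put $\theta:=\min\{1,L-1\}$ and $C_n:=\{f\le\inf f+1/n\}$, and choose $y_n\in C_n$. Define
$$\lambda_n(x):=\theta\,d(x,C_n)/\Delta\in[0,1],\qquad B_nx:=(1-\lambda_n(x))x+\lambda_n(x)y_n.$$
The mapping $B_n$ fixes each point of $C_n$, and $f(y_n)<f(x)$ for $x\notin C_n$. So $B_n$ is a descent mapping. The identity
$$B_nx-B_nx'=(1-\lambda_n(x))(x-x')+(\lambda_n(x)-\lambda_n(x'))(y_n-x')$$
shows that it is $(1+\theta)$-Lipschitz. Hence $A_*:=\sum_{n\ge1}2^{-n}B_n$ belongs to $\mathfrak A_L$.

By the uniform continuity of $f$, there is $\kappa_n>0$ such that $\lambda_n\ge\kappa_n$ on $\{f\ge\inf f+2/n\}$. On this set,
$$f(A_*x)\le f(x)-2^{-n}\kappa_n/n.$$
Thus $A_*$ is normal, and Lemma 3.1 completes the proof. □
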